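\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hc}{\hat c}

\begin{document}

\title{Distributed Averaging with Adversarial Intervention:\\ Whether the Order of Play Matters Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khanafer, Touri and Ba\c{s}ar introduced a finite-horizon zero-sum game on a network that performs continuous-time averaging. At each instant an adversary breaks at most $\ell$ links and a designer strengthens at most $\ell$ links. They asked when it is irrelevant which player commits first. We prove that no algorithm answers this question for pure open-loop strategies with no prescribed limit on switching. There is one graph, with one initial state, one horizon and one specially constructed time weight in the cost, for which equality of the upper and lower values cannot be decided from the rational link weights. This holds already for $\ell=2$. For a larger fixed budget, it is likewise undecidable whether a saddle-point equilibrium (SPE) exists, and whether a given pair of potential-theoretic strategies is one. The proof embeds Hilbert's tenth problem in the designer's choice among links with equal potential differences.
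\end{abstract}

\section{Introduction}
Linear averaging is among the best understood distributed algorithms \cite{SaberMurray}. With symmetric weights, the disagreement among the nodes never increases, however the weights vary in time. One may therefore hope that a contest over the speed of averaging has an explicit solution.

Khanafer, Touri and Ba\c{s}ar \cite{KTB} formulated such a contest between an adversary who removes links and a designer who reinforces them. They proposed \emph{potential-theoretic} strategies, in which the adversary ranks the links by dissipated power and the designer ranks them by potential difference. They also stated a sufficient condition, in terms of the link weights, for the two orders of play to give the same value. The analysis was continued in \cite{KB} under a dwell-time assumption. Etesami \cite{Etesami} later showed by an example that the adversary's ranking rule need not be optimal. He also proved that the best \emph{static} attack on discrete-time averaging is NP-hard to find. Necessary conditions for optimal switching by a single player appear in \cite{Ron}.

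These results leave the central question of \cite{KTB} open: \emph{is there a criterion, however expensive to evaluate, that tells from the data of the network whether the order of play matters?} We show that there is none. Our results concern pure open-loop strategies without a prescribed dwell time. They use a particular positive, bounded kernel in the cost, of the kind allowed in \cite{KTB}. They are stated precisely in Theorem~\ref{thm:main} and can be summarized as follows.
\begin{itemize}
\item Equality of the upper and lower values is undecidable when each player controls two links. The rational link weights are the only input, and all other data are fixed.
\item For a larger fixed budget, the existence of an SPE is undecidable. The instances have a constant potential-theoretic pair of strategies, and either this pair is an SPE or there is no SPE at all.
\item Consequently, no sufficient condition that an algorithm can verify covers all the networks that have an SPE.
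\end{itemize}

Undecidability is known for the boundedness of matrix products \cite{BT}, for the stability of switched and of polynomial systems \cite{Switched,Korda}, and for quantum control with arbitrarily long control sequences \cite{Bondar}. Those problems involve unbounded time. Here the horizon is fixed, the controls are bounded, every system matrix is the negative of a symmetric Laplacian, and the players may act on any link.

We borrow three ideas. Encoding Diophantine equations by differential equations on a bounded interval goes back to Adler \cite{Adler}, following work of Ja\'skowski; see \cite{DL}. Expressing the absence of integer solutions by a penalized inequality is in the spirit of Hatami and Norin \cite{HN}. Our cost identity (\ref{identity}) is an exact form of Goh's transformation for singular controls \cite{Goh}.

Section~\ref{sec:problem} describes the game. Section~\ref{sec:encode} encodes a Diophantine equation in a quadratic functional, and Section~\ref{sec:network} builds a network from that functional. Section~\ref{sec:responses} analyzes the responses of the two players. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:conclusion} concludes. Two analytic lemmas are proved in the Appendix.

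\emph{Notation}: For a link $e=\{i,j\}$ with a fixed orientation, $\nabla_e x=x_i-x_j$. The Laplacian $L_w$ of the weights $w$ is given by $x^TL_wy=\sum_e w_e\nabla_ex\,\nabla_ey$. The Euclidean norm is $|\cdot|$, and $\mathbf e_i$ is the $i$th unit vector. The constants $C$, and those implicit in $O(\cdot)$, never depend on the signals, the strategies, or the polynomial $P$ being encoded.

\section{Problem Description}\label{sec:problem}
A connected undirected graph has nominal link weights $a_e>0$. At time $t$ the adversary chooses $u_e(t)\in\{0,1\}$ and the designer chooses $v_e(t)\in[0,b]$. Each of the vectors $u(t)$ and $v(t)$ has at most $\ell$ nonzero entries. The state obeys
\[
\dot x=-L_{w(t)}x,\qquad w_e=(a_e+v_e)(1-u_e),\qquad x(0)=x_0 .
\]
The adversary maximizes, and the designer minimizes,
\[
J(u,v)=\int_0^Tk(t)\,|x(t)-\bar x|^2\,dt .
\]
Here every entry of $\bar x$ is the average of $x_0$, and the kernel $k$ is positive and integrable.

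\begin{assumption}\label{ass}
Strategies are pure and open-loop, that is, they are measurable functions of time.
\end{assumption}

The lower and upper values are $\underline V=\sup_u\inf_vJ$ and $\overline V=\inf_v\sup_uJ$. Strengthening a broken link has no effect, so confining the designer to the surviving links does not change $\underline V$. We always have $\underline V\le\overline V$. An SPE is a pair with $J(u,v^\star)\le J(u^\star,v^\star)\le J(u^\star,v)$ for all $u,v$. Its existence implies $\underline V=\overline V$.

In our instances $k$ is bounded, $\bar x=0$ and $|x_0|_\infty\le1$. Let $x,x'$ be the trajectories for two nonnegative weight schedules $w,w'$, and let $\Phi$ be the transition matrix for $w$. Variation of constants gives
\begin{equation}\label{diff}
J(w)-J(w')=-\int_0^T\sum_e(w_e-w_e')\,\nabla_e\mathbf p\,\nabla_ex'\,dt,\qquad
\mathbf p(t)=\int_t^Tk(s)\,\Phi(s,t)^T(x+x')(s)\,ds .
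\end{equation}
Since $\Phi$ is doubly stochastic, it follows that
\begin{equation}\label{lip}
|J(w)-J(w')|\le 8\,(\sup k)\int_0^T(T-t)\sum_e|w_e-w_e'|\,dt .
\end{equation}

\begin{remark}\label{rem:relax}
\emph{(Time Sharing)} Call $v$ a \emph{relaxed control} if $0\le v_e\le b$ and $\sum_ev_e\le\ell b$. The vertices of this polytope are legal actions with entries in $\{0,b\}$. By time sharing, there are piecewise constant strategies $v^n$, using only links that $v$ uses, such that $\int_0^t(v^n-v)\to0$ uniformly in $t$. The products $\nabla_e\mathbf p\,\nabla_ex'$ in (\ref{diff}) are uniformly Lipschitz. Integration by parts therefore gives $J(u,v^n)\to J(u,v)$, uniformly over all $u$ that never break those links.
\end{remark}

\begin{remark}\label{rem:h10}
\emph{(Hilbert's Tenth Problem)} By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there are $r$ and $D$ such that the halting problem reduces to deciding whether an integer polynomial in $r$ variables, of degree at most $D$, has an integer zero. We fix such $r$ and $D$, with $D\ge2$ even. Substituting $(q_i-1)/2$ for the $i$th variable and clearing denominators gives the same statement for \emph{odd zeros}, meaning zeros whose coordinates are all odd integers. From now on $P$ is an integer polynomial in $r$ variables of degree at most $D$. We let $H$ be one plus the sum of the absolute values of its coefficients, and put $K=D+4$.
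\end{remark}

\section{Encoding a Diophantine Equation}\label{sec:encode}
\subsection{Admissible Functionals}
Let $T\in[5,6]$ be the computable number supplied by Lemma~\ref{lem:ground} in the Appendix. We call $[0,\pi]$ the \emph{window} and $(\pi,T]$ the \emph{tail}. Define
\[
h(t)=\min\Big\{1,\frac{T-t}{T-\pi}\Big\},\qquad \|f\|_h^2=\int_0^Th|f|^2,\qquad
\sI f(t)=\int_0^tf,\qquad \sN f(t)=\int_0^te^{-2(t-s)}f(s)\,ds .
\]
Let $\varsigma(t)$ equal $\sin t$ on the window and $0$ on the tail.

A \emph{signal} is a function $\theta\in L^2(0,T;\mathbb R^{4N})$. Its coordinates are grouped into $N$ \emph{cells} $(\theta_{i1},\dots,\theta_{i4})$. The first two coordinates of a cell are called \emph{upper} and the last two \emph{lower}. A functional is \emph{admissible} if it has the form
\begin{equation}\label{Q}
\mQ(\theta)=\int_0^T\Big[-\dot h\,|\theta|^2+h\,(\theta^TR\theta+z^T\Sigma z)\Big]dt,\qquad \dot z=(\Sigma-I)z+B\theta,\quad z(0)=0,
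\end{equation}
where $R=R^T$ and $B$ are rational, $\Sigma$ is diagonal with entries $\pm1$, and $R$ has no nonzero entry between an upper coordinate of one cell and a lower coordinate of another.

If $f$ is a rational linear combination of coordinates, a row of $B$ can produce the term $\|\sI f\|_h^2$ or the term $-\|\sN f\|_h^2$. Positive rational multiples of these terms are also available, since every positive rational is a sum of rational squares.

A signal is \emph{matched} if, at almost every time, the four coordinates of each cell have equal absolute values. We also define
\[
\mD(\theta)=\sum_{i=1}^N\int_0^4\min_{j\in\{1,2\}}\big(|\theta_{i4}|-|\theta_{ij}|\big)^2dt .
\]
In the network, $\theta$ will describe a deviation of the state that the designer can produce. He will pay $\mQ$ for it, together with an additional cost that controls $\mD$.

\subsection{Building Blocks}
We start from the compulsory term $\int-\dot h|\theta|^2$ and add further terms. The final functional will be a sum of nonnegative pieces. Given a signal, put $\eps^2=\mQ(\theta)+\mD(\theta)$, so that each piece is at most $\eps^2$. In this section $O(\eps)$ denotes a number of size at most $C\eps$, or a function of norm at most $C\eps$ in $L^2(0,4)$. Note that $h\ge1/2$ on $[0,4]$ and $-\dot h\ge1/3$ on the tail. For each cell we write
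\[
p=\theta_{i1},\qquad g=\tfrac14(\theta_{i1}+\theta_{i2}+\theta_{i3}+\theta_{i4}),\qquad y=p-g .
\]

\emph{Free cells.} A free cell has no terms of its own besides the compulsory one. We call its coordinate $p$ a \emph{free variable}. Every free variable has norm at most $C\eps$ in $L^2(\pi,T)$. Conversely, it can equal any function supported in the window, in a matched way and at no cost: give that value to all four coordinates.

\emph{Rigid cells.} For a rigid cell we add
\[
\|\theta_{i1}-\theta_{i2}\|_h^2+\|\theta_{i1}-\theta_{i3}\|_h^2+\|g\|_h^2-\lambda\|\sN g\|_h^2 ,
\]
with $\lambda$ from Lemma~\ref{lem:ground}. Since $\sum_j\theta_{ij}^2\ge4g^2$, the compulsory term of the cell is $\int-4\dot hg^2$ plus a nonnegative piece. This integral and the last two terms above form the nonnegative functional $\mG(g)$ of Lemma~\ref{lem:ground}. Hence $g=c\phi+O(\eps)$ for a number $c$ and the fixed function $\phi\ge0$ of that lemma.

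The first two terms and $\mD$ give $\theta_{i4}=\pm p+O(\eps)$, with a sign that may depend on time. So at each time $g$ is close to $p$ or to $p/2$, and
\begin{equation}\label{rigid}
g=c\phi+O(\eps),\qquad y=c\,\sigma\phi+O(\eps)
\end{equation}
for some measurable $\sigma$ with values in $\{0,1\}$.

Conversely, take any $c$ and any such $\sigma$ vanishing on the tail. Set the cell to $c\phi\,(1,1,1,1)$ where $\sigma=0$ and to $c\phi\,(2,2,2,-2)$ where $\sigma=1$. This is matched, costs nothing, and satisfies (\ref{rigid}) without error.

\emph{Banks.} Fix $r+1$ rigid \emph{reference} cells, with means $g_i^{\rm ref}=c_i\phi+O(\eps)$ for $0\le i\le r$. Write $(c_0,\dots,c_r)=\Gamma\hc$ with $\Gamma\ge0$ and $|\hc|=1$. A \emph{bank} consists of new rigid cells labelled $(i)$ for $0\le i\le r$ and $(ij)$ for each unordered pair $i\neq j$, with the terms
\[
\|\sI(g_{(i)}-g_i^{\rm ref})\|_h^2,\qquad
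\|\sI(g_{(ij)}-g_i^{\rm ref}-g_j^{\rm ref})\|_h^2,\qquad
\|p_{(i)}+p_{(j)}-p_{(ij)}\|_h^2 .
\]

\emph{Arrays.} An \emph{array} $X$ consists of free variables $X_\alpha$, one for each multi-index $\alpha\in\mathbb N^{r+1}$ of degree $K$. For each multi-index $\beta$ of degree $K-1$ it has two new banks, with outputs $y_{(i)}$ and $y'_{(i)}$, and the terms
\[
\|\sI(X_{\beta+\mathbf e_i}-y_{(i)}+y'_{(i)})\|_h^2,\qquad 0\le i\le r .
\]
Let $\Psi(c)$ be a homogeneous polynomial of even degree $d\le K$. Expand $\Psi(c)|c|^{K-d}=\sum_\alpha\Psi_\alpha c^\alpha$ and define $X[\Psi]=\sum_\alpha\Psi_\alpha X_\alpha$. The next lemma says that an array multiplies a function of time by polynomials in the constant vector $\hc$.

\begin{lemma}\label{lem:array}
(i) For every array, and every such $\Psi$ with coefficients in $[-1,1]$,
\[
\sI X[\Psi]=\Psi(\hc)\,\sI X[1]+O(\eps).
\]
(ii) Conversely, choose a unit vector $\hc$. For each array choose a bounded $f$ supported in the window, and set $X_\alpha=\hc^\alpha f$. Then the reference cells and the banks can be given matched values for which all the terms above are arbitrarily small.
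\end{lemma}
\begin{proof}
(i) Consider a bank. Since $\sI\phi\neq0$, its first two families of terms allow us to use the constants $c_i$ and $c_i+c_j$ in (\ref{rigid}). The third family then gives
\[
(\sigma_{(i)}-\sigma_{(ij)})\,c_i\phi+(\sigma_{(j)}-\sigma_{(ij)})\,c_j\phi=O(\eps).
\]
Wherever $\sigma_{(i)}\ne\sigma_{(j)}$, exactly one of the two brackets is nonzero. Fix $j$ with $|\hc_j|$ largest. Then $(\sigma_{(i)}-\sigma_{(j)})c_i\phi=O(\eps)$, so $y_{(i)}=\hc_i\Gamma\sigma_{(j)}\phi+O(\eps)$ for all $i$.

It follows that $\sI X_{\beta+\mathbf e_i}=(\hc_i/\hc_j)\,\sI X_{\beta+\mathbf e_j}+O(\eps)$. These ratios are at most one in absolute value. Iteration gives $\sI X_\alpha=\hc^\alpha Y+O(\eps)$ with $Y=\hc_j^{-K}\sI X_{K\mathbf e_j}$. Thus $\sI X[\Psi]=\Psi(\hc)Y+O(\eps)$, and the case $\Psi=1$ identifies $Y$.

(ii) Use one function $\sigma$ for all the cells of a bank. Then the bank costs nothing and $y_{(i)}=\hc_i\Gamma\sigma\phi$. Let $f_+\ge0$ be bounded and supported in the window. For large $\Gamma$ we have $f_+\le\Gamma\phi$, so on the window $f_+/(\Gamma\phi)$ is a weak-$*$ limit of $\{0,1\}$-valued functions $\sigma$. Along them, $\sI y_{(i)}\to\hc_i\sI f_+$ uniformly. Apply this to the positive and negative parts of each $\hc^\beta f$, with a common $\Gamma$.
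\end{proof}

\emph{Double integration.} If $E$ and $F$ are rational combinations of free variables, we may add the term
\[
\mR(E,F)=4\|E\|_h^2+\|\sI F\|_h^2-\|\sN(F-4E)\|_h^2 .
\]
\begin{lemma}\label{lem:double}
$C^{-1}\|E-\sI^2F\|^2_{L^2(0,4)}\le\mR(E,F)$. If $E$ vanishes on the tail, then also $\mR(E,F)\le C\|E-\sI^2F\|^2_{L^2(0,T)}$.
\end{lemma}
\begin{proof}
Let $z_1=\sI F$, $z_2=\sN(F-4E)$ and $Z=(z_1-z_2)/2$. Then $\dot Z=z_1+2(E-Z)$, which implies
\[
E-\sI^2F=(1+2\sI)(E-Z),\qquad 4E^2+z_1^2-z_2^2=4(E-Z)^2+2\tfrac{d}{dt}Z^2 .
\]
Since $Z(0)=h(T)=0$, we get $\mR=4\|E-Z\|_h^2+2\int-\dot hZ^2$. Both claims follow, because the Volterra operator $1+2\sI$ is bounded and has a bounded inverse.
\end{proof}

\subsection{The Functional of a Polynomial}
The encoding rests on the following observation. A nonnegative measure on $[0,\pi]$ that is orthogonal to $\sin t$ is concentrated at the two endpoints. If it is nonzero and also orthogonal to $\cos(\omega(t-\pi/2))$, then $\omega$ is an odd integer.

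Take arrays $X^0,\dots,X^r$, one more rigid cell with output $y_*$, and three more free variables $E,o_1,o_2$. Write $f=X^0[1]$ and $\hat P(c)=H^{-1}c_0^DP(c_1/c_0,\dots,c_r/c_0)$. We complete $\mQ$ by adding
\begin{align}
&\|\sI(f-y_*)\|_h^2+\mR(E,f-E),\label{t1}\\
&\textstyle\sum_{i=1}^r\mR\big(X^i[c_0^2],\,X^0[c_0^2]-X^i[c_i^2]\big),\label{t2}\\
&\|\sI X^0[\hat P]\|_h^2,\label{t3}\\
&\mR\big(o_1,\,X^0[c_0^K]-o_1\big).\label{t4}
\end{align}
The variable $o_2$ appears in none of these terms. Every contribution to $R$ that involves different cells uses upper coordinates only, so $\mQ$ is admissible. The polynomial enters through a single row of $B$, whose entries are bounded independently of $P$. In particular, $N$, $R$ and $\Sigma$ are fixed.

\begin{theorem}\label{thm:encode}
The functional $\mQ$ is nonnegative and has the following properties.
\begin{itemize}
\item[(a)] If $P$ has no odd zero, then $\|o_1\|_h^2\le CH^2\big(\mQ(\theta)+\mD(\theta)\big)$ for every signal.
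\item[(b)] If $P$ has an odd zero, there are matched signals with $(o_1,o_2)=(\varsigma,0)$ and $\mQ$ arbitrarily small.
\item[(c)] There is always a matched signal with $(o_1,o_2)=(0,\varsigma)$ and $\mQ=0$.
\end{itemize}
\end{theorem}
\begin{proof}
We have seen that all the pieces are nonnegative. For (c), set every cell other than that of $o_2$ to zero.

(b) Let $q$ be an odd zero and let $\hc$ be the unit vector along $(1,q_1,\dots,q_r)$. Let $f$ equal $n$ on $[0,1/n]\cup[\pi-1/n,\pi]$ and $0$ elsewhere. As $n\to\infty$, $\sI f$ converges in $L^2$ to the function equal to $1$ on the window and $2$ on the tail. Let $f_i$ equal $\sin(q_it)/q_i$ on the window and $0$ on the tail. Because $q_i$ is odd, $\sI(f-q_i^2f_i)\to\dot f_i$ in $L^2(0,T)$. In the same way $\sI(f-\varsigma)\to\dot\varsigma$.

Set $X^0_\alpha=\hc^\alpha f$, $X^i_\alpha=\hc^\alpha f_i$, $E=\varsigma$, $o_1=\hc_0^K\varsigma$ and $o_2=0$. The term (\ref{t3}) vanishes. By Lemma~\ref{lem:double}, all the $\mR$ terms tend to zero. For fixed $n$, the remaining terms can be made arbitrarily small by Lemma~\ref{lem:array}(ii), whose argument also applies to $y_*$ because $f\ge0$. Finally, divide the signal by $\hc_0^K$.

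(a) Write $\langle\chi,F\rangle=\int_0^\pi\chi F$. Let $\chi$ be smooth on $[0,4]$, and let $F,F'$ be combinations of free variables with bounded real coefficients. Then
\begin{equation}\label{test}
\begin{aligned}
\sI F=O(\eps)&\ \Longrightarrow\ |\langle\chi,F\rangle|\le C\eps\|\chi\|_{C^1},\\
F'=\sI^2F+O(\eps)&\ \Longrightarrow\ |\langle\chi,F\rangle-\langle\ddot\chi,F'\rangle|\le C\eps\|\chi\|_{C^2}.
\end{aligned}
\end{equation}
To see this, multiply $\chi$ by a fixed smooth function that equals $1$ on the window and $0$ near $t=4$. Then integrate by parts on $[0,4]$, and recall that free variables are $O(\eps)$ on the tail. Put $m=\langle1,f\rangle$ and $\tau=|\hc_0|$. We proceed in four steps.

\emph{Step 1: $f$ is concentrated at the endpoints.} By (\ref{t1}) and (\ref{rigid}), $\sI f=S+O(\eps)$, where $S=c_*\sI(\sigma_*\phi)$ is monotone and $S(0)=0$. Replacing $\theta$ by $-\theta$ if necessary, assume $\dot S\ge0$. If $\chi(0)=\chi(\pi)=0$, integration by parts gives
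\[
\langle\chi,f\rangle=\langle\chi,\dot S\rangle+O(\eps\|\dot\chi\|_\infty).
\]
Apply Lemma~\ref{lem:double} and (\ref{test}) to the second term of (\ref{t1}), with $\chi=\sin$. This gives $\langle\sin,f\rangle=O(\eps)$, and hence $\langle\sin,\dot S\rangle=O(\eps)$. Every $\chi$ vanishing at $0$ and $\pi$ satisfies $|\chi(t)|\le\frac\pi2\|\dot\chi\|_\infty\sin t$ on the window. Therefore
\begin{equation}\label{ends}
|\langle\chi,f\rangle|\le C\eps\|\dot\chi\|_\infty\qquad\text{whenever }\chi(0)=\chi(\pi)=0 .
\end{equation}
On $(\pi,4)$ we have $\sI f=m+O(\eps)$. By monotonicity, $0\le S\le|m|+C\eps$ on the window. Hence
\begin{equation}\label{mass}
\|\sI f\|_{L^2(0,4)}\le C(|m|+\eps).
\end{equation}

\emph{Step 2: integrality.} Suppose that $\tau>0$ and put $\omega_i=\hc_i/\hc_0$, so that $|\omega_i|\le1/\tau$. Apply (\ref{test}) to (\ref{t2}) with $\chi_i(t)=\cos(\omega_i(t-\pi/2))$:
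\[
\langle\chi_i,X^0[c_0^2]\rangle-\langle\chi_i,X^i[c_i^2]\rangle+\omega_i^2\langle\chi_i,X^i[c_0^2]\rangle=O(\eps\tau^{-2}).
\]
By Lemma~\ref{lem:array}(i) and (\ref{test}), we may replace each $X[\Psi]$ by $\Psi(\hc)X[1]$ with a total error of $O(\eps\tau^{-3})$. The last two terms then cancel, so $\langle\chi_i,f\rangle=O(\eps\tau^{-5})$.

The function $\chi_i-\cos(\omega_i\pi/2)$ vanishes at $0$ and $\pi$. So (\ref{ends}) gives $m\cos(\omega_i\pi/2)=O(\eps\tau^{-5})$. Let $q_i$ be an odd integer nearest to $\omega_i$. Since $|\cos(\omega_i\pi/2)|\ge|\omega_i-q_i|$, we obtain
\[
|m|\,|\omega_i-q_i|\le C\eps\tau^{-5}.
\]

\emph{Step 3: the equation.} By (\ref{t3}) and Lemma~\ref{lem:array}(i), $\hat P(\hc)\,\sI f=O(\eps)$. Restricting this to $(\pi,4)$ gives $|m|\,\tau^D|P(\omega)|\le CH\eps$. As $P(q)$ is a nonzero integer and $|q_i|\le2/\tau$,
\[
1\le|P(q)|\le|P(\omega)|+CH\tau^{1-D}\max_i|\omega_i-q_i| .
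\]
Multiplying by $\tau^K|m|$ and using $K=D+4$ yields $\tau^K|m|\le CH\eps$. This inequality is trivial when $\tau=0$.

\emph{Step 4: the output.} By Lemma~\ref{lem:array}(i), (\ref{mass}) and Step 3, $\sI X^0[c_0^K]=\tau^K\sI f+O(\eps)=O(H\eps)$. Then (\ref{t4}) gives $(1+\sI^2)o_1=O(H\eps)$. The operator $1+\sI^2$ has a bounded inverse on $L^2(0,4)$, and $o_1$ has norm at most $C\eps$ on the tail. This proves (a).
\end{proof}

\section{Implementing the Functional in a Network}\label{sec:network}
Fix a budget $\ell$ with $2\le\ell\le4N$. The construction uses positive rational parameters that do not depend on $P$. They are chosen in the following order, each in terms of the earlier ones:
\begin{equation}\label{order}
a_3\text{ large},\quad\gamma\text{ large},\quad\xi\text{ small},\quad M\text{ large},\quad\Lambda\text{ large},\quad b\text{ small},\quad\eta_0\text{ small}.
\end{equation}
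We always take $\xi<e^{-\gamma T}$, an integer $M\ge\max\{N,\ell+2\}$, $b\le1/2$ and $\eta_0\le1/M$. Put
\[
\nu=\frac{\ell b}{4N},\qquad\eta=\frac{\eta_0}{H},\qquad\kappa(t)=e^{-2t}h(t),\qquad k_0=-\dot\kappa=e^{-2t}(2h-\dot h).
\]
The function $k_0$ is bounded above and away from zero, and $k_0\ge2\kappa$. The kernel of the game is
\begin{equation}\label{kernel}
k(t)=e^{2\gamma t}k_0(t).
\end{equation}

The graph has three kinds of nodes. We first give its links provisional weights, with Laplacian $L^0$.
\begin{itemize}
\item \emph{Cell nodes.} Each coordinate of $\theta$ gets a pair of nodes, so a cell has four upper and four lower nodes. The $16$ upper--lower links within a cell are the \emph{cell links}, and have weight $a_1$. All $4N$ upper nodes form a clique of weight $a_2$, and so do all $4N$ lower nodes.
\item \emph{Filter nodes.} Each of the $N_z$ coordinates $z_i$ of $z$ gets a pair of nodes, joined by a link of weight $(\gamma-\Sigma_{ii}-8Na_3)/2$. Every filter node is joined to every cell node with weight $a_3$.
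\item \emph{Decoy nodes.} There are two \emph{decoys}. Decoy $j$ consists of two cliques of $M$ nodes each, joined by a set $\mF_j$ of $\ell$ disjoint links. All links within a decoy have weight $\Lambda$ and are called \emph{heavy}. Every decoy node is joined to every cell node with weight $1/M$.
\end{itemize}
Each cell node is attached to the filter and decoy nodes with total weight $a_0=2N_za_3+4$. We define $a_1$ and $a_2$ by
\begin{equation}\label{tune}
a_0+8a_1+2\nu=\gamma,\qquad a_0+4a_1+4Na_2=\gamma-2 .
\end{equation}

Let $u^j$ be the constant attack that breaks $\mF_j$. Let $v^\star$ be the constant relaxed control that equals $\nu$ on a fixed perfect matching of cell links in each cell, and $0$ elsewhere. When $\ell=4N$ we have $\nu=b$, and $v^\star$ is an ordinary strategy. Let $x^\star$ equal $1$ on the upper nodes, $-1$ on the lower nodes and $0$ elsewhere. The initial state $x_0$ equals $x^\star$ outside the decoys, and equals $\xi$ and $-\xi$ on the two cliques of each decoy.

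The \emph{difference vector} of a pair of nodes $\{i,i'\}$ is $\mathbf e_i-\mathbf e_{i'}$. Let $\iota$ be the matrix whose columns are the difference vectors of the pairs belonging to the coordinates of $(\theta,z)$. Thus $\iota^T\iota=2I$. Let $\beta_j$ be the column for $o_j$.

Choose two links $\{i_1,i_2\}$ and $\{i_3,i_4\}$ of $\mF_j$, with $i_1,i_3$ in the same clique, and set $\zeta_j=\mathbf e_{i_1}-\mathbf e_{i_2}-\mathbf e_{i_3}+\mathbf e_{i_4}$. With the provisional weights, $\zeta_j$ is a Laplacian eigenvector under both $u^1$ and $u^2$. Its eigenvalue is $\gamma+\mu_1$ if $\mF_j$ is broken and $\gamma+\mu_2$ if it is intact, where
\[
\mu_1=\Lambda M+8N/M-\gamma,\qquad\mu_2=\mu_1+2\Lambda .
\]
We take $\Lambda$ large enough that $\mu_1\ge1$, and put $\varrho=\frac32\mu_1^{-1}+\frac12\mu_2^{-1}$.

Let $\mW$ be the space of vectors that are supported on the cell nodes, are constant on each pair, and sum to zero on each cell. Let $\Pi$ be the orthogonal projection onto those vectors of $\mW$ that sum to zero on each side, upper and lower, of each cell. The nominal weights $a$ are defined by
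\begin{equation}\label{La}
L_a=L^0+\Pi+\frac12\,\iota\begin{pmatrix}R&-B^T\\-B&0\end{pmatrix}\iota^T
+\frac12\sum_{j=1}^2\Big(\eta^2\varrho\,\beta_j\beta_j^T-\eta\,\zeta_j\beta_j^T-\eta\,\beta_j\zeta_j^T\Big).
\end{equation}
The added matrices are symmetric and rational, and they annihilate $\mathbf 1$ and $x^\star$. By admissibility, their off-diagonal entries lie on existing links, none of which is heavy. The weights $1/M$ change by at most $\eta/2$, and all other changes are bounded by a constant. Hence all weights are positive once $a_3$, and then $\gamma$, are large. The weights of the links that are not heavy are bounded in terms of $a_3$ and $\gamma$ alone.

Fix $j\in\{1,2\}$. Let $A=A_j$ be $\gamma I$ minus the Laplacian of the nominal weights with $\mF_j$ removed. We record three consequences of (\ref{tune}) and (\ref{La}).
\begin{itemize}
\item[(N1)] $(A-L_v)x^\star=0$ whenever $v$ is supported on cell links and has total $\nu$ at every cell node. In particular this holds for $v^\star$.
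\item[(N2)] $\mW$ is invariant under $A$, and $A\le I$ on $\mW$. Indeed, $A$ is the identity on the range of $\Pi$. The orthogonal complement of that range in $\mW$ consists of vectors constant on each side of each cell. There $A$ equals $2\nu I$ minus the Laplacian of the upper and lower cliques.
\item[(N3)] The vectors $\iota(\theta,z)+s_1\zeta_1+s_2\zeta_2$ form an invariant subspace. On it, $A$ has $z$-component $\Sigma z+B\theta$ and $s_i$-component $-\mu s_i+\eta o_i$, with $\mu=\mu_1$ for $i=j$ and $\mu=\mu_2$ otherwise. Its $\theta\theta$ block is $2I-R$, less $\eta^2\varrho$ in the diagonal entries of $o_1$ and $o_2$.
\end{itemize}

Let $\mX$ be the sum of the subspaces in (N2) and (N3). It contains $x^\star$, and it contains the range of $L_v$ for every $v$ supported on cell links. The vector $x_0-x^\star$ is orthogonal to $\mX$. Under $u^j$ and such a $v$, the component of the state orthogonal to $\mX$ therefore does not depend on $v$. It stays on the decoys, and its norm is the same for $j=1$ and $j=2$. We may thus define
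\[
J^\star=J(u^1,v^\star)=J(u^2,v^\star).
\]

\section{Best Responses of the Two Players}\label{sec:responses}
\subsection{The Designer's Problem}
\begin{theorem}\label{thm:designer}
With the parameters chosen as in (\ref{order}), the following hold.
\begin{itemize}
\item[(a)] $\max\{J(u^1,v),J(u^2,v)\}\ge J^\star$ for every $v$.
\item[(b)] If $P$ has no odd zero, then $J(u^1,v)\ge J^\star$ for every $v$.
\item[(c)] If $P$ has an odd zero, then for each $j\in\{1,2\}$ some piecewise constant strategy $v$ has $J(u^j,v)<J^\star$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: an exact formula for the cost.} Fix $j$, and let $v$ be a relaxed control supported on cell links. Write the component of $e^{\gamma t}x(t)$ in $\mX$ as $x^\star+\delta(t)$, and put $G=A-L_v$. Then $\dot\delta=G(x^\star+\delta)$ and $\delta(0)=0$. Since $k_0=-\dot\kappa$ and $\kappa(T)=0$,
\[
J(u^j,v)-J^\star=\int_0^Tk_0\big(|x^\star+\delta|^2-|x^\star|^2\big)=2\int_0^T\kappa\,(x^\star+\delta)^TG(x^\star+\delta).
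\]
Split $\delta=\delta_c+\delta_o$ into its parts on the cell nodes and on the other nodes. The vector $Gx^\star=(L_{v^\star}-L_v)x^\star$ is supported on the cell nodes and equals $\dot\delta-G\delta$. Hence $2\delta^TGx^\star=\frac d{dt}|\delta_c|^2-2\delta_c^TG\delta$. Moreover, $x^{\star T}Gx^\star=4(\ell b-\sum_ev_e)$. Thus
\[
(x^\star+\delta)^TG(x^\star+\delta)=4\Big(\ell b-\sum_ev_e\Big)+\frac d{dt}|\delta_c|^2-\delta_c^TA\delta_c+\delta_o^TA\delta_o+\delta^TL_v\delta .
\]

Now introduce coordinates by
\begin{equation}\label{coords}
\delta=\bar\delta+e^t\big(\iota(\theta,z)+s_1\zeta_1+s_2\zeta_2\big),\qquad\bar\delta\in\mW .
\end{equation}
By (N3), $z$ obeys the equation in (\ref{Q}). Also $s_i=\eta\sN_\mu o_i$, with $\mu$ as in (N3) and $\sN_\mu o(t)=\int_0^te^{-(\mu+1)(t-s)}o(s)\,ds$. We integrate by parts once more and use $\iota^T\iota=2I$ and $|\zeta_i|^2=4$. The result is
\begin{equation}\label{identity}
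J(u^j,v)-J^\star=4\mQ(\theta)+4\eta^2\mT_j+2\mE+8\int_0^T\kappa\Big(\ell b-\sum_ev_e\Big).
\end{equation}
Here, with $\mB_\mu(o)=\mu\|\sN_\mu o\|_h^2$,
\begin{align*}
\mT_j&=\varrho\big(\|o_1\|_h^2+\|o_2\|_h^2\big)-2\mB_{\mu_1}(o_j)-2\mB_{\mu_2}(o_{3-j}),\\
\mE&=\int_0^T\Big[k_0|\bar\delta|^2-\kappa\,\bar\delta^TA\bar\delta+\kappa\,\delta^TL_v\delta\Big].
\end{align*}
By (N2) and $k_0\ge2\kappa$,
\begin{equation}\label{Elow}
\mE\ge\int_0^T\Big[\tfrac12k_0|\bar\delta|^2+\kappa\,\delta^TL_v\delta\Big]\ge0 .
\end{equation}
Since $h$ is nonincreasing, Young's inequality gives $\|\sN_\mu o\|_h\le\|o\|_h/\mu$. With $\Delta=\mu_1^{-1}-\mu_2^{-1}\in(0,1)$, it follows that
\begin{equation}\label{Tlow}
\mT_j\ge\tfrac12\Delta\big(3\|o_{3-j}\|_h^2-\|o_j\|_h^2\big).
\end{equation}

\emph{Step 2: the other links do not help.} Let $v$ be arbitrary and let $v'$ be its restriction to the cell links. Apply (\ref{diff}) to $(u^j,v)$ and $(u^j,v')$. All transition matrices are doubly stochastic. By variation of constants, they and their transposes differ by $O(b)$, in the $\infty$-operator norm, from those of $(u^j,v^\star)$. Using (N1) we obtain, in the $\infty$-norm,
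\[
x(t),\,x'(t)=e^{-\gamma t}x^\star+O(\xi+b),\qquad\mathbf p(t)=\kappa(t)\big(2e^{\gamma t}x^\star+O(\xi+b)\big).
\]
The constants here depend only on $\gamma$ and $\ell$.

If $e$ is not a cell link, then $|\nabla_ex^\star|\le1$. For small $\xi$ and $b$ we therefore have $\nabla_e\mathbf p\,\nabla_ex'\le8\kappa$. Consequently
\[
J(u^j,v)\ge J(u^j,v')-8\int_0^T\kappa\Big(\ell b-\sum_ev'_e\Big).
\]
Together with (\ref{identity}), this gives
\begin{equation}\label{lower}
J(u^j,v)-J^\star\ge4\mQ+4\eta^2\mT_j+2\mE ,
\end{equation}
where the right side is evaluated along the trajectory of $(u^j,v')$.

\emph{Step 3: proof of (a).} Let $o=(o_1,o_2)$ be the outputs under $(u^1,v')$, and let $\tilde o$ be those under $(u^2,v')$. Suppose that both costs are below $J^\star$. By (\ref{lower}) and (\ref{Tlow}),
\[
\|o_1\|_h>\sqrt3\,\|o_2\|_h,\qquad\|\tilde o_2\|_h>\sqrt3\,\|\tilde o_1\|_h .
\]
The difference of the two deviations solves a linear equation with bounded coefficients and zero initial value. Its forcing term is $(A_1-A_2)\delta=2\Lambda e^t(s_1\zeta_1-s_2\zeta_2)$, evaluated under $(u^1,v')$, and $\|s_i\|_h\le\eta\|o_i\|_h$. Since $h$ is nonincreasing, variation of constants gives $\|\tilde o-o\|_h\le C\eta\|o\|_h$. For small $\eta_0$ this is at most $\frac15\|o_1\|_h$. Then $\|\tilde o_2\|_h<\frac45\|o_1\|_h\le\|\tilde o_1\|_h$, a contradiction.

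\emph{Step 4: proof of (b).} Lemma~\ref{lem:defect} in the Appendix gives $\mD\le C\mE/b$. By Theorem~\ref{thm:encode}(a) and $\eta=\eta_0/H$,
\[
\eta^2\|o_1\|_h^2\le C\eta_0^2(\mQ+\mE/b).
\]
For small $\eta_0$ this is at most $\mQ+\mE$. By (\ref{Tlow}), the right side of (\ref{lower}) is then nonnegative for $j=1$.

\emph{Step 5: proof of (c).} The function $\varsigma$ is Lipschitz and vanishes at $0$, so $\mu\mB_\mu(\varsigma)\to\|\varsigma\|_h^2$ as $\mu\to\infty$. For $o_j=\varsigma$ and $o_{3-j}=0$ we get, as $\Lambda\to\infty$,
\[
\mu_1\mT_j\to\Big(\frac32+\frac{M}{2(M+2)}-2\Big)\|\varsigma\|_h^2<0 .
\]
Take $\Lambda$ so large that this value of $\mT_j$ is negative. By Theorem~\ref{thm:encode}(b),(c), there is a matched signal $\theta$ with $\mQ+\eta^2\mT_j<0$.

Because $\theta$ is matched, the vector $\iota(\theta(t),0)$ takes the same four values on the upper and on the lower side of each cell. So each cell has a perfect matching, measurable in $t$, that joins equal values. Let $\bar v$ equal $\nu$ on these matchings. Then the last integral in
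\begin{equation}\label{second}
4\mQ+4\eta^2\mT_j+2\int_0^Th\;\iota(\theta,0)^TL_{\bar v}\,\iota(\theta,0)
\end{equation}
vanishes, and (\ref{second}) is negative. By continuity it stays negative after two small changes. We replace $\theta$ by a smooth function close to it in $L^2$, with $\theta(0)=0$. We also mix $\bar v$ with a small proportion of the control that equals $\nu/4$ on all cell links. Now $\bar v$ takes values in a compact subinterval of $(0,b)$ on the cell links, and (N1) still applies to it.

Let $\delta_1$ be given by (\ref{coords}) with $\bar\delta=0$, where $z,s_1,s_2$ solve their equations with input $\theta$. The bounded function $\rho=(A-L_{\bar v})\delta_1-\dot\delta_1$ is supported on the cell nodes and sums to zero on each side of each cell. For the cell link $e$ from an upper node $i$ to a lower node $i'$, set $\hat v_e=(\rho_i-\rho_{i'})/8$. Then $L_{\hat v}x^\star=\rho$ and $\sum_e\hat v_e=0$.

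For small $\eps>0$, $v=\bar v+\eps\hat v$ is a relaxed control, and its deviation is $\eps\delta_1+O(\eps^2)$ uniformly in time. (In this last step the error terms may depend on $\theta$.) By (\ref{identity}), $J(u^j,v)-J^\star$ equals $\eps^2$ times (\ref{second}), plus $O(\eps^3)$. It is therefore negative for small $\eps$. Remark~\ref{rem:relax} converts $v$ into a piecewise constant strategy.
\end{proof}

\subsection{The Adversary's Problem}
For an attack $u$, let $\tau_j(t)$ be the amount of time in $[0,t]$ during which $u\ne u^j$. Define
\[
d_j(u)=\int_0^T\tau_j(t)\,dt=\int_0^T(T-t)\,\mathbf 1\{u(t)\ne u^j\}\,dt,\qquad d(u)=\min\{d_1(u),d_2(u)\}.
\]
\begin{theorem}\label{thm:adversary}
With the parameters chosen as in (\ref{order}), there are piecewise constant strategies $v^n$ and numbers $\epsilon_n\to0$ such that
\[
J(u,v^n)\le J^\star-d(u)+\epsilon_n\qquad\text{for every }u .
\]
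If $\ell=4N$, one may take $v^n=v^\star$ and $\epsilon_n=0$.
\end{theorem}
\begin{proof}
Let $v^n$ approximate $v^\star$ as in Remark~\ref{rem:relax}, with $v^n=v^\star$ if $\ell=4N$. Let $u'$ be the restriction of $u$ to the heavy links. Since $u^j$ uses the whole budget, $u'(t)=u^j$ exactly when $u(t)=u^j$. So $u$ and $u'$ have the same functions $\tau_j$. By (\ref{lip}) and Remark~\ref{rem:relax},
\[
J(u,v^n)\le J(u',v^n)+C_1d(u)\le J(u',v^\star)+C_1d(u)+\epsilon_n ,
\]
where $C_1$ does not depend on $M$, $\Lambda$, $b$ or $\eta$. It suffices to prove that $J(u',v^\star)\le J^\star-(C_1+1)d(u)$.

First set $\eta=0$ in (\ref{La}), and denote the resulting trajectory and cost by $x^0$ and $J^0$. Then $x^0=e^{-\gamma t}x^\star+e^{-8Nt/M}(x_1+x_2)$, where $x_j$ is supported on decoy $j$, has sum zero, and evolves under the surviving heavy links alone. Let $W_j=|x_j|^2$, so that $W_j(0)=W_0:=2M\xi^2$. Let $x^\circ$ and $W^\circ$ be the corresponding quantities for a decoy that is never attacked. We have
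\begin{equation}\label{J0}
J^0(u',v^\star)-J^\star=\int_0^T\tilde k\,(W_1+W_2-W_0-W^\circ),\qquad\tilde k=ke^{-16Nt/M}.
\end{equation}
Here $0<k_-\le\tilde k\le k_+$, with bounds independent of $M\ge N$.

Each decoy clique is $(\ell+1)$-edge-connected. So decoy $j$ is connected by its surviving heavy links whenever $u'(t)\ne u^j$. Their second Laplacian eigenvalue is then at least $\Theta/2$, where $\Theta=c_M\Lambda$ and $c_M>0$ depends only on $M$. Hence $W_j\le W_0e^{-\Theta\tau_j}$.

Take $\Theta\ge1$ and $t_0=\Theta^{-1/2}$. Since $\tau_1(t)+\tau_2(t)\ge t$, we may assume by symmetry that $\tau_2(t_0)\ge t_0/2$. Let $\psi=\min\{1,\Theta\tau_1\}$. Then
\[
W_1-W_0\le-\tfrac12W_0\psi .
\]
Decoy 2 is attacked only at times when $u'\ne u^1$. Variation of constants therefore gives $|x_2-x^\circ|\le2\ell\Lambda\sqrt{W_0}\,\tau_1e^{-\Theta\tau_2/2}$. Both $|x_2|$ and $|x^\circ|$ are at most $\sqrt{W_0}\,e^{-\Theta\tau_2/2}$. Thus
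\[
W_2-W^\circ\le C_MW_0\,\psi\,e^{-\Theta\tau_2},\qquad C_M=\max\{1,4\ell/c_M\}.
\]
Because $\psi$ is nondecreasing, splitting the integral at $t_0$ gives
\[
\int_0^T\psi\,e^{-\Theta\tau_2}\le\big(t_0/T+e^{-\sqrt\Theta/2}\big)\int_0^T\psi .
\]
For $\Lambda$ large in terms of $M$, (\ref{J0}) is therefore at most $-\frac14k_-W_0\int\psi$. Since $\psi\ge\tau_1/T$, this is at most $-\frac{k_-W_0}{4T}d_1(u)$. We choose $M$ so that $\frac{k_-W_0}{4T}\ge C_1+2$.

It remains to restore $\eta$. We have $\beta_i^Tx^0=0$, so the last term of (\ref{La}) maps $x^0$ to $-\frac\eta2\sum_i\beta_i\zeta_i^Tx^0$. Under $u^1$ the products $\zeta_i^Tx^0$ vanish. Under $u'$ they are therefore at most $C\tau_1(t)$ in absolute value, where $C$ may depend on $M$ and $\Lambda$. Variation of constants gives $|x(t)-x^0(t)|\le C\eta\tau_1(t)$, and so $|J-J^0|\le C\eta\,d_1(u)$. For small $\eta_0$ this is at most $d_1(u)$. We conclude that $J(u',v^\star)\le J^\star-(C_1+1)d_1(u)$, as required.
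\end{proof}

\section{Undecidability of the Existence of an SPE}\label{sec:main}
We call a pair of strategies \emph{potential-theoretic} if two conditions hold at all times along its trajectory, with ties allowed. The adversary breaks $\ell$ links with the largest power $(a_e+v_e)(\nabla_ex)^2$. The designer adds $b$ to $\ell$ surviving links with the largest potential difference $|\nabla_ex|$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $N$ be the fixed number of cells from Section~\ref{sec:encode}. For each $\ell\in\{2,\dots,4N\}$ there are a connected graph, a rational initial state $x_0$, a rational $b>0$, a computable horizon $T\in[5,6]$ and a kernel of the form (\ref{kernel}) with the following property. From any polynomial $P$ as in Remark~\ref{rem:h10} one can compute positive rational link weights such that
\[
\underline V=\overline V\quad\Longleftrightarrow\quad P\text{ has no odd zero.}
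\]
For $\ell=4N$ there is moreover a fixed pair of constant strategies that is potential-theoretic for all these weights. It is an SPE if $P$ has no odd zero, and otherwise the game has no SPE.

Consequently, with the link weights as the only input, it is undecidable whether $\underline V=\overline V$, even for $\ell=2$. For $\ell=4N$ it is undecidable whether an SPE exists, and whether the given potential-theoretic pair is one.
\end{theorem}
\begin{proof}
Use the network of Section~\ref{sec:network}. Its weights (\ref{La}) are computed from the coefficients of $P$ and finitely many fixed rational constants. Theorem~\ref{thm:adversary} gives $\overline V\le J^\star$, and Theorem~\ref{thm:designer}(a) gives $\overline V\ge J^\star$. So $\overline V=J^\star$ for every $P$.

Suppose that $P$ has no odd zero. Theorem~\ref{thm:designer}(b) gives $\underline V\ge J^\star$, so the two values agree. If $\ell=4N$, the same two theorems give $J(u,v^\star)\le J^\star\le J(u^1,v)$ for all $u,v$. Thus $(u^1,v^\star)$ is an SPE.

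Suppose that $P$ has an odd zero. By Theorem~\ref{thm:designer}(c), there are $\Delta_0>0$ and strategies $\tilde v^1,\tilde v^2$ with $J(u^j,\tilde v^j)\le J^\star-\Delta_0$. Given $u$, choose $j$ with $d_j(u)=d(u)$. By (\ref{lip}), $J(u,\tilde v^j)\le J^\star-\Delta_0+Cd(u)$. Combining this with Theorem~\ref{thm:adversary}, we find
\[
\inf_vJ(u,v)\le J^\star-\max\{d(u),\,\Delta_0-Cd(u)\}\le J^\star-\frac{\Delta_0}{1+C}.
\]
Hence $\underline V<\overline V$, and there is no SPE.

Finally, let $\ell=4N$ and consider the trajectory of $(u^1,v^\star)$. The cell links have potential difference $2e^{-\gamma t}$. Every other link has a smaller one, because $\xi<e^{-\gamma T}$. The links of $\mF_1$ have potential difference $2\xi e^{-8Nt/M}$, which no heavy link exceeds. For large $\Lambda$ they therefore have the largest power of all links. So the pair is potential-theoretic. The undecidability statements now follow from Remark~\ref{rem:h10}.
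\end{proof}

\begin{remark}
\emph{(Sufficient Conditions)} The polynomials without an odd zero do not form a recursively enumerable set. Consider any sufficient condition for an SPE that an algorithm can confirm in finite time whenever it holds. By Theorem~\ref{thm:main}, the condition fails for infinitely many rational weight vectors on our fixed graph for which an SPE exists.
\end{remark}

\begin{remark}
\emph{(Strategy Classes)} Every strategy that we exhibit is piecewise constant, with $v_e\in\{0,b\}$. Every bound on an opponent holds for all measurable strategies. Theorem~\ref{thm:main} therefore remains true if each strategy must have finitely many switches, or if $v_e\in\{0,b\}$ is imposed. The proof does not apply when a common dwell time is fixed in advance.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that the networks for which the order of play is irrelevant in the open-loop averaging game have no algorithmic characterization. The difficulty comes from ties in the potential-theoretic ranking. By choosing among tied links at different times, the designer can carry out arithmetic on small deviations of the state.

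The theorem concerns exact equality of the two values. It gives no lower bound on their difference when they differ, and so it does not rule out approximation. The graph is large, and the kernel (\ref{kernel}) contains a growing exponential factor. We do not know whether the problem remains undecidable for a constant or discounted kernel, or for $\ell=1$.

\appendix
\begin{lemma}\label{lem:ground}
There are a computable $T\in[5,6]$, a rational $\lambda>0$, and a bounded function $\phi\ge0$ that is continuous and positive on $[0,\pi]$, such that
\[
\mG(g)=\int_0^T(h-4\dot h)g^2-\lambda\|\sN g\|_h^2
\]
satisfies $\mG(\phi)=0$ and $\min_{c\in\mathbb R}\|g-c\phi\|^2_{L^2(0,T)}\le C\,\mG(g)$ for all $g\in L^2(0,T)$.
\end{lemma}
\begin{proof}
The weight $h-4\dot h$ is bounded above and away from zero. With $\hat g=(h-4\dot h)^{1/2}g$ we have $\mG=\|\hat g\|^2-\lambda\|\mathsf K_T\hat g\|^2$ in $L^2(0,T)$. The operator $\mathsf K_T$ has the kernel
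\[
\mathsf K_T(t,s)=\frac{\exp\big(-2(t-s)-\frac12\int_s^t\vartheta_T\big)}{\sqrt{1+4\vartheta_T(s)}}\quad(0<s<t<T),\qquad
\vartheta_T(t)=-\frac{\dot h}{h}=\frac{\mathbf 1\{t>\pi\}}{T-t},
\]
which we extend by zero to $(0,6)^2$.

The operator $\mathsf K_T^*\mathsf K_T$ on $L^2(0,T)$ is compact and self-adjoint, and its kernel is strictly positive. By the Perron--Frobenius theorem for such operators \cite{RS}, its largest eigenvalue $\|\mathsf K_T\|^2$ is simple and has a positive eigenfunction $\hat\phi$. By compactness this eigenvalue is isolated.

Take $\lambda=\|\mathsf K_T\|^{-2}$ and $\phi=(h-4\dot h)^{-1/2}\hat\phi$. The two assertions about $\mG$ follow from the spectral theorem. The eigenvalue equation reads
\[
(h-4\dot h)(s)\,\phi(s)=\lambda\int_s^Th(t)\,e^{-2(t-s)}\,\sN\phi(t)\,dt .
\]
It shows that $\phi$ is bounded, and that it is continuous and positive on $[0,\pi]$.

It remains to make $\lambda$ rational. The kernel is bounded by one and depends continuously on $T$ almost everywhere, so $\|\mathsf K_T\|$ is continuous in $T$. The kernel is also pointwise nondecreasing in $T$. For $T'>T$ the function $\mathsf K_{T'}\hat\phi$ is positive on $(T,T')$, so the norm is strictly increasing. Hence there is a $T\in(5,6)$ for which $\|\mathsf K_T\|^2$ is rational. The norm is a computable function of $T$, by approximation of the explicit kernel with step functions in the Hilbert--Schmidt norm. Strict monotonicity then makes this $T$ computable.
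\end{proof}

\begin{lemma}\label{lem:defect}
Let $v$ be a relaxed control supported on cell links, and let $\theta$ and $\mE$ be as in (\ref{coords}) and (\ref{identity}). If $b$ is small enough, then $\mD(\theta)\le C\mE/b$. Neither $C$ nor the threshold for $b$ depends on $\eta$ or $P$.
\end{lemma}
\begin{proof}
All constants in this proof are independent of $b$, $\eta$ and $P$. From
\[
\dot\delta=(A-L_v)\delta+(L_{v^\star}-L_v)x^\star,\qquad\delta(0)=0,
\]
we get $|\delta|\le Cb$ and $|\dot\delta|\le Cb$.

Fix a cell $i$, and consider the two nodes that carry $\theta_{i4}$ and the eight cell links incident to them. Let $U(t)$ be the sum of $v_e(t)$ over these links, and let $\psi(t)$ be the minimum of $|\nabla_e\delta(t)|$ over them. Then $\psi$ is Lipschitz, $\psi\le Cb$, $|\dot\psi|\le Cb$, and $U\psi^2\le\delta^TL_v\delta$.

Let $\rho(t)$ be the sum of $\delta(t)$ over the two nodes. Difference vectors do not contribute to this sum. By (N2) and (N3), $|\rho|\le C|\bar\delta|$ and, pointwise,
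\[
\dot\rho=2(U-2\nu)+O(|\bar\delta|)+O(b^2).
\]
Multiply by $h^2\psi^2$ and integrate the left side by parts. The boundary terms vanish because $\rho(0)=h(T)=0$. We obtain
\[
2\nu\int_0^Th^2\psi^2\le\int_0^Th^2U\psi^2+Cb\int_0^T|\bar\delta|\,h\psi+Cb^2\int_0^Th^2\psi^2\le C\mE+Cb^2\int_0^Th^2\psi^2 .
\]
The last step uses (\ref{Elow}), the lower bound on $k_0$, and $2b|\bar\delta|h\psi\le|\bar\delta|^2+b^2h^2\psi^2$. Since $2\nu\ge b/N$, for small $b$ we conclude that $\int h^2\psi^2\le C\mE/b$.

Finally, (\ref{coords}) gives $\min_{j\in\{1,2\}}\big||\theta_{i4}|-|\theta_{ij}|\big|\le\psi+2|\bar\delta|$. Square this inequality, integrate over $[0,4]$, where $h\ge1/2$, and sum over the cells.
\end{proof}

\end{document}
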